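# Limited-memory Common Directions under Matrix Smoothness: Spectral Iteration Bounds and a Nonconvex Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Lee, Wang, Chen, and Lin for the limited-memory common-directions method depends on the Lipschitz constant of the gradient and does not improve with the memory size. We quantify the benefit of memory when the objective is smooth with respect to a fixed matrix $B$ that can be applied to vectors, as in linear empirical risk minimization (ERM). Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $B$ and $\Delta$ the initial objective gap. We give a deterministic variant that keeps $m$ directions and finds an $\epsilon$-stationary point in $\lceil 2m+4\lambda_{m+1}\Delta/\epsilon^2\rceil$ outer iterations. The eigenvalue $\lambda_{m+1}$ also replaces the Lipschitz constant in the Polyak–Łojasiewicz rate and in the accelerated convex rates (with a known modulus in the strongly convex case). Each outer iteration includes an inexact search in $m+1$ dimensions, whose inner steps are counted separately. Conversely, for every $B$ of order at least $2m+63$, every randomized method that inspects one $(m+1)$-dimensional affine subspace per iteration needs $\Omega(\lambda_{2m+63}\Delta/\epsilon^2)$ iterations in the worst case over nonconvex objectives. For ERM, our upper bounds control the number of data passes and of model-sized messages.

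## 1 Introduction

In distributed training of a linear model, a gradient requires a pass through the data and the communication of a vector as long as the model. Searching a small subspace of stored directions requires neither. The common-directions method [20] and its limited-memory version [12] are built on this difference, so it is natural to ask how many gradients a memory of $m$ directions can save.

The existing analysis does not answer this question. For an objective with $\rho$-Lipschitz gradient, the main theorem of Lee, Wang, Chen, and Lin [12, Theorem 3.2] gives $O(1/\epsilon^2)$ iterations for stationarity and linear convergence under the Polyak–Łojasiewicz (PL) condition. Its corollary gives $O((\rho/\sigma)^3\log(1/\epsilon))$ iterations for $\sigma$-strongly convex problems. The journal version [13] attains the optimal first-order rates with as few as two directions. Those rates are governed by $\rho$, and their order cannot be improved without more structure.

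ERM has more structure: its curvature is bounded by a fixed matrix $B$ determined by the data. The constant $\rho$ reflects only the largest eigenvalue of $B$. We show that the relevant quantity for a subspace method is instead an eigenvalue whose index is proportional to the memory. Our contributions are as follows.

1. Given products with $B$, we propose a rule for choosing the $m$ stored directions. For every $r\le m$, the resulting method converges as if the Lipschitz constant were $\lambda_{r+1}$, after a delay of $O(r)$ outer iterations. This holds for nonconvex, PL, and convex problems, and for strongly convex problems with a known modulus. It needs no eigenvalue gap, randomization, or continuity of the Hessian.
2. For every $B$ of order at least $2m+63$, we show that no method searching $m+1$ directions per iteration can improve on $\lambda_{2m+63}$ by more than an absolute constant, either for nonconvex stationarity or for halving the gap under the PL condition. The bound covers randomized methods, arbitrary directions, and any number of iterations.
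3. We give an inner procedure for the subspace search and bound its cost. For ERM, its inner steps use no data pass and only messages of length $O(m)$.

The improvement is in outer iterations. Our bounds on the total number of inner steps are of the same order as the iteration bounds of gradient descent, and there is no gain in order when $B=\rho I$.

Section 2 describes the method and Section 3 states the convergence results. Section 4 treats the inner procedure and ERM. Section 5 discusses related works, and Section 6 concludes. The proofs are in the supplementary material after the references.

## 2 Our Method

We consider $\min_{w\in\mathbf R^n}f(w)$, where $f$ is differentiable and, for a symmetric positive definite matrix $B$,

$$f(w+p)\le f(w)+\nabla f(w)^Tp+\tfrac12p^TBp,\qquad\forall w,p. \tag{2.1}$$

The eigenvalues of $B$ are $\lambda_1\ge\dots\ge\lambda_n$. The method can multiply vectors by $B$ and knows some $\rho\ge\lambda_1$. Any function with $\rho$-Lipschitz gradient satisfies (2.1) with $B=\rho I$. We write $\Pi_U$ for the orthogonal projection onto a subspace $U$, and $t_+=\max(t,0)$.

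**2.1 The Limited-memory Common-directions Method.** At the iterate $w_k$ with gradient $g_k$, the framework of [12] minimizes a quadratic model over the span of a few directions and then backtracks. In the proposed instances, the directions are $g_k$ and the most recent gradients or steps. We use the same subproblem with model matrix $B$ and a stored subspace $U_k$:

$$p_k=\arg\min\left\{g_k^Tp+\tfrac12p^TBp:\ p\in U_k+\operatorname{span}\{g_k\}\right\}. \tag{2.2}$$

Define the effective step size $a_k=p_k^TBp_k/\|g_k\|^2$. The optimal value of (2.2) is $-a_k\|g_k\|^2/2$. Comparing it with the value at $p=-g_k/\rho$ and with the unconstrained minimum gives

$$f(w_k+p_k)\le f(w_k)-\frac{a_k}{2}\|g_k\|^2,\qquad \frac1\rho\le a_k\le\frac1{\lambda_n}. \tag{2.3}$$

**2.2 From Recent Directions to Deflation.** If $U_k$ were spanned by the $m$ leading eigenvectors of $B$ and $g_k$ were orthogonal to $U_k$, then $a_k\ge1/\lambda_{m+1}$. This is the principle of deflation for linear systems [18]. We want the same effect without first computing eigenvectors.

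The vector $Bp_k$ makes this possible. We will show that if $g_k$ is nearly orthogonal to $U_k$ and $a_k$ is small, then $Bp_k$ adds a new direction of large curvature to $U_k$. Thus every short step improves the memory. When the memory is full, we discard the direction on which $B^{-1}$ is largest, as in the harmonic Ritz selection used for restarted linear solvers [15].

**2.3 The Proposed Method.** Algorithm 1 combines this rule with a subspace search that makes the next gradient nearly orthogonal to the memory. Step 4 and condition (2.6) are needed only for acceleration on convex problems, and are adapted from [17].

> **Algorithm 1: Deflated limited-memory common-directions method**
>
> Given $w_0$, $0\le m<n$, $\eta\in(0,1/3)$, and $\sigma_0\in[0,\lambda_n]$, set $U_0=\{0\}$, $v_0=w_0$, $A_0=0$.
>
> For $k=0,1,\dots$:
>
> 1. Let $g_k=\nabla f(w_k)$, and stop if $g_k=0$.
> 2. Compute $p_k$ and $a_k$ from (2.2).
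> 3. Let $\hat U=U_k+\operatorname{span}\{Bp_k\}$. If $\dim\hat U\le m$, set $U_{k+1}=\hat U$. Otherwise, take a unit vector $u\in\hat U$ maximizing $u^TB^{-1}u$ and set $U_{k+1}=\hat U\cap u^\perp$.
> 4. Let $\alpha_k>0$ solve $\alpha_k^2=(1-\eta)a_kA_{k+1}(1+\sigma_0A_{k+1})$, where $A_{k+1}=A_k+\alpha_k$, and set
> $$v_{k+1}=\frac{(1+\sigma_0A_k)v_k+\sigma_0\alpha_kw_k-\alpha_kg_k}{1+\sigma_0A_{k+1}}.$$
> 5. Find $w_{k+1}\in w_k+p_k+U_{k+1}+\operatorname{span}\{v_{k+1}-w_k-p_k\}$ satisfying (2.4)–(2.6).

With $g_{k+1}=\nabla f(w_{k+1})$, the conditions in Step 5 are

$$f(w_{k+1})\le f(w_k+p_k), \tag{2.4}$$

$$\|\Pi_{U_{k+1}}g_{k+1}\|\le\eta\|g_{k+1}\|, \tag{2.5}$$

$$g_{k+1}^T(v_{k+1}-w_{k+1})\ge-\frac{\eta}{2\rho}\|g_{k+1}\|^2. \tag{2.6}$$

Global minimization over the subspace is not required; Section 4.1 gives a descent procedure for Step 5. The equation in Step 4 has a unique positive root because $(1-\eta)a_k\sigma_0<1$.

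No system with the matrix $B$ is solved. We store an orthonormal basis of $U_k$ together with its images under $B$ and $B^{-1}$. The new vector $Bp_k$ is a combination of stored vectors and $Bg_k$, and its image under $B^{-1}$ is $p_k$. Hence an iteration needs two products with $B$, namely $Bg_k$ and $B(Bp_k)$, and the method stores $3m+O(1)$ vectors.

## 3 Convergence Analysis

ASSUMPTION 1. *The objective is differentiable, bounded below, and satisfies* (2.1).

Let $f^*=\inf f$ and $\Delta=f(w_0)-f^*$. The PL condition with constant $\sigma>0$ is

$$\|\nabla f(w)\|^2\ge2\sigma(f(w)-f^*),\qquad\forall w. \tag{3.7}$$

The first theorem bounds the total shortfall of the step sizes over an entire run.

THEOREM 3.1. *Under Assumption 1, for every $r\in\{0,\dots,m\}$ the steps of Algorithm 1 satisfy*

$$\sum_k\left(1-2\eta-\lambda_{r+1}a_k\right)_+\le r.$$

This leads to our counterpart of Theorem 3.2 and Corollary 3.1 of [12]. If the algorithm stops, we take all later iterates equal to the last one.

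THEOREM 3.2. *Run Algorithm 1 under Assumption 1. Let $r\in\{0,\dots,m\}$ and $N$ be such that $N_r\equiv(1-3\eta)N-r>0$.*

*(i) We have*
$$\min_{0\le k<N}\|\nabla f(w_k)\|^2\le\frac{2\lambda_{r+1}\Delta}{N_r}.$$

*(ii) If* (3.7) *holds, then*
$$f(w_N)-f^*\le\Delta\exp(-N_r\sigma/\lambda_{r+1}).$$

*(iii) If $f$ is convex with a minimizer $w^*$ and $\sigma_0=0$, then*
$$f(w_N)-f^*\le\frac{2\lambda_{r+1}\|w_0-w^*\|^2}{N_r^2}.$$

*(iv) If $f$ is $\sigma$-strongly convex and $\sigma_0=\sigma>0$, then*
$$f(w_N)-f^*\le6\Delta\exp\left(-N_r\sqrt{\sigma/\lambda_{r+1}}\right).$$

The algorithm does not know $r$, or the constant $\sigma$ in (ii). Neither $\rho$ nor $\lambda_1,\dots,\lambda_r$ appears in the bounds, even in a logarithm. Taking $r=0$ recovers the usual first-order rates. Substituting $\eta=1/6$ gives the following iteration counts.

COROLLARY 3.1. *Let $\eta=1/6$ and $r\le m$. Under Assumption 1, Algorithm 1 finds a point with $\|\nabla f\|\le\epsilon$ within*

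$$\left\lceil2r+4\lambda_{r+1}\Delta/\epsilon^2\right\rceil$$

*outer iterations. In the settings of (ii) and (iv), it reaches $f-f^*\le\epsilon<\Delta$ within, respectively,*

$$\left\lceil2r+\frac{2\lambda_{r+1}}\sigma\log\frac\Delta\epsilon\right\rceil\quad\text{and}\quad\left\lceil2r+2\sqrt{\frac{\lambda_{r+1}}\sigma}\log\frac{6\Delta}\epsilon\right\rceil$$

*outer iterations.*

We next ask whether another choice of directions could reach much further into the spectrum. Call an affine subspace a *flat*. An *$M$-direction method* knows $B$, $\sigma$, and $\Delta$, and has unlimited computation and storage. In each round it chooses a flat of dimension at most $M$, as a measurable function of the earlier answers and a random seed. It then learns the value, the full gradient, and all existing higher derivatives of $f$ at every point of that flat. After the last round it outputs a point $\hat w$.

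This model allows exact global minimization over any $M$ directions. Algorithm 1 is an $(m+1)$-direction method that uses one round per outer iteration and one for $g_0$.

THEOREM 3.3. *There is an absolute constant $c>0$ with the following property. Let $M\ge0$, let $B$ be positive definite of order $n\ge2M+61$, and put $\Lambda=\lambda_{2M+61}$. Let $\sigma,\Delta>0$ and $1\le N\le c\Lambda/\sigma$. For every $M$-direction method with $N$ rounds, there is a function $f$ with $\Lambda$-Lipschitz gradient that satisfies Assumption 1,* (3.7)*, and $f(0)-f^*=\Delta$, such that with probability at least $3/4$,*

$$f(\hat w)-f^*\ge\Delta/2\qquad\text{and}\qquad\|\nabla f(\hat w)\|^2\ge\sigma\Delta.$$

Choosing $\sigma=c\Lambda/N$ shows that finding an $\epsilon$-stationary point with probability above $1/4$ requires

$$N\ge c\,\lambda_{2M+61}\Delta/\epsilon^2$$

rounds in the worst case. Corollary 3.1 with $m=2M+60$ involves the same eigenvalue. Thus, for every such $B$, Algorithm 1 with memory $2M+60$ matches the worst-case round count of the best $M$-direction method, up to an absolute factor and an additive $O(M+1)$. This holds both for stationarity and for halving the gap under (3.7).

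If $\lambda_{2m+63}$ and $\lambda_{m+1}$ are comparable, no extra memory is needed. For example, let $\lambda_i=i^{-q}$ for a fixed $q>0$ and $n\ge2m+63$. For all sufficiently small $\epsilon$, the optimal number of rounds with $m+1$ directions is $\Theta((m+1)^{-q}\Delta/\epsilon^2)$, with constants depending only on $q$.

## 4 Application on Distributed Optimization for ERM

We first implement Step 5 for a general objective and then specialize the costs to ERM.

**4.1 Reducing the Number of Full Gradients.** Conditions (2.5) and (2.6) involve the norm of a gradient that has not yet been computed. Algorithm 2 replaces this norm by a threshold $\gamma>0$, which is kept from one call to the next.

> **Algorithm 2: Inner procedure for Step 5**
>
> Set $w=w_k+p_k$, $v=v_{k+1}$, and $U=U_{k+1}$.
>
> (a) Let $\delta=\eta\gamma^2/(2\rho)$. By bisection, replace $w$ with a point $w'\in[w,v]$ such that $f(w')\le f(w)$ and $\nabla f(w')^T(v-w')\ge-\delta$.
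>
> (b) If $\|\Pi_U\nabla f(w)\|>\eta\gamma$, add to $w$ the minimizer of $\nabla f(w)^Tp+\frac12p^TBp$ over $p\in U$, and go to (a).
>
> (c) Compute $g=\nabla f(w)$. If $g=0$, stop the whole run. If $\|g\|\ge\gamma$, return $w$ and $g$. Otherwise reject $g$, set $\gamma=\|g\|/2$, and go to (a).

Steps (a) and (b) evaluate only the restriction of $f$ to the flat in Step 5.

PROPOSITION 4.1. *Under Assumption 1, every point returned by Algorithm 2 satisfies* (2.4)–(2.6)*, and (a) needs $O(\log(2+\rho\|v-w\|^2/\delta))$ evaluations. The following bounds hold over the whole run.*

*(i) Suppose that initially $\gamma=\epsilon$. Until a gradient of norm below $\epsilon$ is computed, each outer iteration computes one full gradient, and (b) updates $w$ at most $2\rho\Delta/(\eta\epsilon)^2$ times in total.*

*(ii) Suppose that* (3.7) *holds and initially $\gamma=\|g_0\|$. Until $f(w)-f^*\le\epsilon<\Delta$, at most $1+\log_2(\rho\Delta/(\sigma\epsilon))$ gradients are rejected, and (b) updates $w$ at most $\lceil4\rho(\eta^2\sigma)^{-1}\log(\Delta/\epsilon)\rceil$ times in total.*

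**4.2 Cost Analysis.** Consider

$$f(w)=\frac\nu2\|w\|^2+\sum_{i=1}^l\xi_i(x_i^Tw), \tag{4.8}$$

where $\nu\ge0$ and each loss $\xi_i$ is bounded below and has a $C$-Lipschitz derivative. Let $X\neq0$ have rows $x_i^T$, and let $\tau=C\|X\|_F^2$. If $\nu>0$, then (2.1) holds with

$$B=\nu I+CX^TX,\qquad\lambda_{r+1}\le\nu+\frac\tau{r+1}.$$

If $\nu=0$, we use $B=CX^TX+\tau I/(m+1)$, for which $\lambda_{r+1}\le2\tau/(r+1)$ when $r\le m$.

As in [12], we split the instances among $K$ machines and maintain the products of $X$ with $w$, $v$, and the basis of $U$. Let $m\ge1$. An outer iteration with one gradient then takes $O(1)$ products with $X$ or $X^T$, which we call *passes*. It also takes $O(1)$ communications of length $n$, communication of $O(m^2)$ further scalars, and $O(m^2(n+l)/K+m^3)$ dense operations per machine. An evaluation in (a) or (b) takes $O(ml/K+m^2)$ operations and $O(m)$ communication, and no pass.

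COROLLARY 4.1. *Apply Algorithms 1 and 2 to* (4.8) *with $\eta=1/6$ and $1\le m<n$.*

*(i) Let the losses be convex, $\nu=\sigma_0=1$, $\epsilon<\Delta$, and $L=\log(6\Delta/\epsilon)$. With initial $\gamma=\sqrt{2\epsilon}$, the accuracy $f-f^*\le\epsilon$ is reached in $O(m+L\sqrt{1+\tau/m})$ passes. If $m\ge(\tau L^2)^{1/3}$, it is reached in $O(L+\tau^{1/3}L^{2/3})$ passes.*

*(ii) Let $\nu=\sigma_0=0$, with possibly nonconvex losses. With initial $\gamma=\epsilon$, an $\epsilon$-stationary point is found in $O(m+\tau\Delta/(m\epsilon^2))$ passes. If $m\ge\sqrt{\tau\Delta}/\epsilon$, it is found in $O(1+\sqrt{\tau\Delta}/\epsilon)$ passes.*

To see this, note that a gradient of norm below $\gamma$ certifies the target accuracy in both cases. Proposition 4.1(i) therefore gives $O(1)$ passes per outer iteration. Now apply Corollary 3.1 with $r=m$, $r=\lfloor(\tau L^2)^{1/3}\rfloor$, or $r=\lfloor\sqrt{\tau\Delta}/\epsilon\rfloor$.

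Inner steps still synchronize the machines. The savings are therefore in passes and long messages, and need not extend to latency.

## 5 Related Works

Acceleration by small subspace searches goes back to Nemirovski and was developed in [16, 17, 20, 13]. The recent work [11] studies when such methods accelerate without knowing the strong convexity modulus. These analyses measure smoothness by a scalar. Our proof of Theorem 3.2(iii)–(iv) is the estimate-sequence argument of [17], applied to the larger steps guaranteed by Theorem 3.1. The bisection in Algorithm 2 follows an idea of [7].

For quadratic objectives, the effect of outlying eigenvalues on conjugate gradients [2], deflation [18], and harmonic Ritz vectors [15] are classical. Theorem 3.1 differs in that it allows any sequence of gradients satisfying (2.5), with no Krylov structure.

Condition (2.1) is known as matrix smoothness [19]. Spectral bounds for nonquadratic problems appear in [14, 6]. The closest one, by Doikov, Stich, and Jaggi [6], is $O((\bar\lambda_{m+1}\epsilon^{-2}+\sqrt{L_2}\,\epsilon^{-3/2})\Delta)$, where $\bar\lambda_{m+1}$ bounds the $(m+1)$st Hessian eigenvalue and the Hessian is $L_2$-Lipschitz. It requires approximate leading Hessian eigenvectors at each iterate. Our bound has no $\epsilon^{-3/2}$ term and includes the cost of learning the subspace. In exchange, we need a fixed matrix $B$ and inner steps.

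For convex finite sums, the randomized method of [10] already has cube-root dependence on the condition number, up to logarithms, once its two kinds of queries are balanced. The exponent $1/3$ in Corollary 4.1(i) is therefore not new. Here it follows from a deterministic bound that holds for every spectrum and memory size.

The lower bounds of [5] for stationarity and [21] for PL functions use a dimension that grows with the number of queries. Placed in a leading eigenspace of $B$, they involve an eigenvalue whose index grows with $N$, so they do not show a limitation due to memory. Lower bounds in fixed dimension for point queries are studied in [4, 8], and the recent preprint [9] addresses the optimality of gradient descent in that setting. We claim no priority for stationarity bounds with point queries. Theorem 3.3 concerns queries of entire flats of nearly half the dimension of the hard function, with a constant independent of that dimension, and holds under the global PL condition. Its proof uses a hidden random path, an idea from local search [3] that also appears in [4]. The PL condition and the linear rate it yields are reviewed in [1].

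## 6 Conclusions

Under matrix smoothness, $m$ stored directions suffice to replace the Lipschitz constant by $\lambda_{m+1}$ in the outer-iteration bounds of a common-directions method, at a cost of $O(m)$ additional iterations. For nonconvex stationarity and for halving a PL gap, no choice of $m+1$ directions improves on $\lambda_{2m+63}$ by more than a constant.

Several questions remain open. We have not proved a lower bound for convex objectives, or one with the factor $\log(1/\epsilon)$ under the PL condition. Our hard functions are not constructed in the form (4.8), and the constants $c$ and $61$ are not optimized. The analysis assumes exact arithmetic, and we report no experiments.

# Supplementary Material

## I Proof of Theorem 3.1

Let $\Lambda=\lambda_{r+1}$ and $H=I-\Lambda B^{-1}$. Then $H\preceq I$, and $H$ has at most $r$ positive eigenvalues. For a subspace $U$, define

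$$\Phi(U)=\max\{\operatorname{tr}(\Pi_EH):E\text{ is a subspace of }U\}.$$

This is the sum of the positive eigenvalues of the compression $\Pi_UH|_U$. By interlacing, there are at most $r$ of them, so $0\le\Phi(U)\le r$.

If Step 3 discards a vector, that vector is an eigenvector for the smallest eigenvalue of the compression of $H$ to $\hat U$. Since $\dim\hat U=m+1>r$, this eigenvalue is nonpositive. Hence, in every iteration,

$$\Phi(U_{k+1})=\Phi(\hat U)\ge\Phi(U_k). \tag{I.1}$$

Let $E\subseteq U_k$ be spanned by the eigenvectors of the compression to $U_k$ that have positive eigenvalues. Put $y=Bp_k/\|g_k\|$ and $e=\Pi_Ey$. By optimality in (2.2), the projection of $y$ onto $U_k+\operatorname{span}\{g_k\}$ is $-g_k/\|g_k\|$. Together with (2.5), which is trivial at the initial point, this gives

$$\|y\|\ge1,\qquad\|e\|\le\eta,\qquad\|y-e\|^2\ge1-\eta^2.$$

Consider the norm $|u|=(\Lambda u^TB^{-1}u)^{1/2}$. We have $|y|^2=\Lambda a_k$. Also $|e|\le\|e\|\le\eta$, because $e^THe\ge0$. Therefore

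$$|y-e|^2\le(\sqrt{\Lambda a_k}+\eta)^2\le(1+\eta)(\Lambda a_k+\eta).$$

The vector $y-e$ lies in $\hat U$ and is orthogonal to $E$. Using the subspace $E+\operatorname{span}\{y-e\}$ in the definition of $\Phi(\hat U)$ yields

$$\Phi(\hat U)-\Phi(U_k)\ge1-\frac{|y-e|^2}{\|y-e\|^2}\ge\frac{1-2\eta-\Lambda a_k}{1-\eta}.$$

With (I.1), we get $\Phi(U_{k+1})-\Phi(U_k)\ge(1-2\eta-\Lambda a_k)_+$. Summing over $k$ proves the theorem. ∎

## II Proof of Theorem 3.2

All claims are trivial if $g_k=0$ for some $k<N$, so assume otherwise. Let $\Lambda=\lambda_{r+1}$ and $b_k=(1-\eta)a_k$. Then

$$\min(1,\Lambda b_k)\ge\min(1,\Lambda a_k)-\eta\ge1-3\eta-(1-2\eta-\Lambda a_k)_+.$$

Theorem 3.1 and the inequality $\sqrt t\ge\min(1,t)$ give

$$\sum_{k<N}a_k\ge\frac{N_r}\Lambda,\qquad\sum_{k<N}\sqrt{b_k}\ge\frac{N_r}{\sqrt\Lambda}. \tag{II.1}$$

Write $\Delta_k=f(w_k)-f^*$. By (2.3) and (2.4),

$$\Delta_{k+1}\le\Delta_k-\tfrac12a_k\|g_k\|^2. \tag{II.2}$$

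Summing (II.2) and using (II.1) proves (i). Under (3.7), inequality (II.2) gives $\Delta_{k+1}\le e^{-\sigma a_k}\Delta_k$, which proves (ii).

For (iii) and (iv), let $c_k=1+\sigma_0A_k$ and $z=(c_kv_k+\sigma_0\alpha_kw_k)/c_{k+1}$. Then $z$ is a convex combination of $v_k$ and $w_k$, and $v_{k+1}=z-\alpha_kg_k/c_{k+1}$. Expanding the square and using convexity of the squared norm,

$$
\begin{aligned}
\frac{c_{k+1}}2\|v_{k+1}-w^*\|^2\le{}&\frac{c_k}2\|v_k-w^*\|^2+\alpha_k\left[\frac{\sigma_0}2\|w_k-w^*\|^2-g_k^T(w_k-w^*)\right]\\
&-\frac{\alpha_kc_k}{c_{k+1}}g_k^T(v_k-w_k)+\frac{\alpha_k^2}{2c_{k+1}}\|g_k\|^2.
\end{aligned}
$$

The bracket is at most $-\Delta_k$ by (strong) convexity. The third term is at most $\eta A_{k+1}a_k\|g_k\|^2/2$ by (2.6) and $a_k\ge1/\rho$; for $k=0$ it vanishes. The last term equals $(1-\eta)A_{k+1}a_k\|g_k\|^2/2$.

Adding $A_{k+1}$ times (II.2) shows that $A_k\Delta_k+\frac{c_k}2\|v_k-w^*\|^2$ is nonincreasing. Hence

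$$\Delta_N\le\frac{\|w_0-w^*\|^2}{2A_N}. \tag{II.3}$$

Since the integrand below is decreasing,

$$\int_0^{A_N}\frac{dt}{\sqrt{t(1+\sigma_0t)}}\ge\sum_{k<N}\frac{\alpha_k}{\sqrt{A_{k+1}c_{k+1}}}=\sum_{k<N}\sqrt{b_k}\ge\frac{N_r}{\sqrt\Lambda}.$$

For $\sigma_0=0$, the integral is $2\sqrt{A_N}$, and (II.3) gives (iii).

For $\sigma_0=\sigma>0$, the integral is $2\sigma^{-1/2}\operatorname{arsinh}\sqrt{\sigma A_N}$. With $t=N_r\sqrt{\sigma/\Lambda}$, we obtain $\sigma A_N\ge\sinh^2(t/2)$. Because $\sigma\|w_0-w^*\|^2/2\le\Delta$, (II.3) gives $\Delta_N\le\Delta/\sinh^2(t/2)$. If $e^t\ge6$, then $\sinh^2(t/2)\ge(e^t-2)/4\ge e^t/6$, which proves (iv). If $e^t<6$, then (iv) follows from $\Delta_N\le\Delta$. ∎

## III Proof of Theorem 3.3

The notation of this section is independent of Algorithm 1. We construct a random function $F$ of $z=(s,y)\in\mathbf R\times\mathbf R^{2M+60}$ and call $s$ the time. The function decreases along a narrow valley $y=\pi(s)$. The valley is surrounded by nested plateaus on which $F$ increases with $s$. These plateaus have no stationary points, and they conceal the later parts of the valley.

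### III.1 The path

For $k\ge0$, put

$$x_k=x_0^{(1.1)^k},\qquad R_k=x_k^{0.8},\qquad h_k=8\sqrt{x_{k+1}}=8x_k^{0.55}.$$

Let $n_0=0$, and $n_k=\lfloor x_k/x_{k-1}\rfloor$ for $k\ge1$. Throughout, $x_0\ge\bar x$ for a sufficiently large absolute constant $\bar x$. All $O(\cdot)$ constants are absolute.

A *room* $\alpha$ of level $k$ with center $c_\alpha$ is the following piece of path. Each $\zeta$ is drawn independently and uniformly from the unit ball of $\mathbf R^{2M+60}$.

1. Rest at $c_\alpha$ for time $h_k+4R_k$.
2. Repeat $n_k$ times: move to a new point $c_\alpha+R_k\zeta$, then run a room of level $k-1$ centered there. That room is a *child* of $\alpha$.
3. Move to a new point $c_\alpha+R_k\zeta$, called the *exit* of $\alpha$.
4. Rest at the exit for time $h_k$.

The room *owns* the $n_k+1$ moves listed here. Each takes time $6R_k$ and follows a straight segment with profile $3t^2-2t^3$, $t\in[0,1]$. We write the time interval of the room as $[a_\alpha-h_k,b_\alpha+h_k]$.

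By induction, the path stays within $2R_k$ of $c_\alpha$ during the room. Its owned moves therefore have length at most $4R_k$, speed at most $1$, and acceleration at most $1/R_k$.

Let $L_k$ be the duration of a room of level $k$, and $Q_k$ its number of moves, including those of its descendants. We have $L_0\le12R_0$ and $L_k\le n_kL_{k-1}+12R_k(n_k+1)$. Thus $L_k/x_k\le L_{k-1}/x_{k-1}+24x_{k-1}^{-0.12}$. Also $Q_0=1$, $Q_k\ge n_kQ_{k-1}$, and $n_k\ge(x_k/x_{k-1})(1-x_{k-1}^{-0.1})$. For large $\bar x$, it follows that

$$\frac{x_k}{2x_0}\le\prod_{i=1}^kn_i\le Q_k\le L_k\le x_k. \tag{III.1}$$

Fix $K\ge1$. The *root* is a room of level $K$ with center $0$ and $a_{\rm root}=0$, and we write $b=b_{\rm root}$. Let $\pi$ be its path, extended by constants to all of $\mathbf R$.

Number the moves chronologically. Move $j$ uses the random vector $\zeta_j$, starts at a deterministic time $s_j$, and goes from $y_{j-1}$ to $y_j$, where $y_0=0$. Let $i(\alpha)$ be the number of the move that ends at the center of $\alpha$, with $i({\rm root})=0$. Let $o(\alpha)=i(\alpha)+Q_k$ be the number of the move to its exit.

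### III.2 The function

For a room $\alpha$ of level $k$, define the convex set

$$D_\alpha=\{(s,y):a_\alpha\le s\le b_\alpha,\ \|y-c_\alpha\|\le\min(s-a_\alpha,4R_k)\},$$

and let $d_\alpha(z)=\operatorname{dist}(z,D_\alpha)$. Set $C_\alpha=\{d_\alpha\le h_k\}$, except that $C_{\rm root}$ is the whole space.

We have $(s,\pi(s))\in D_\alpha$ for $s\in[a_\alpha,b_\alpha]$. The sets $C_\beta$ of the children of $\alpha$ have disjoint time ranges inside $(a_\alpha+4R_k,b_\alpha)$, and their points satisfy $\|y-c_\alpha\|\le R_k+5R_{k-1}<4R_k$. They are therefore disjoint and lie in the interior of $D_\alpha$. The *cell* of $\alpha$ is $C_\alpha$ with these sets removed. The cells partition the space.

Define

$$W=\|y-\pi(s)\|^2+\operatorname{dist}(s,[0,b])^2,\qquad P_\alpha=x_k+4(s-a_\alpha)+\tfrac14d_\alpha^2.$$

Since $a_\alpha-d_\alpha\le s\le b_\alpha+d_\alpha$,

$$\tfrac12x_k+\tfrac18d_\alpha^2\le x_k-4d_\alpha+\tfrac14d_\alpha^2\le P_\alpha\le5x_k+4d_\alpha+\tfrac14d_\alpha^2. \tag{III.2}$$

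On $D_\alpha$, we have $x_k\le P_\alpha\le5x_k$ and $\nabla P_\alpha=(4,0)$.

We combine these functions by a smooth minimum. Let $S(0)=0$ and $S'(t)=\min(1,(3/2-t)_+)$. Put $\mu(u,v)=vS(u/v)$ for $u\ge0$ and $v>0$. Direct calculation gives the following properties.

- $\mu=u$ if $u\le v/2$, and $\mu=v$ if $u\ge3v/2$. Always, $\min(u,v/2)\le\mu\le\min(u,v)$.
- The partial derivatives $\mu_u,\mu_v$ lie in $[0,1]$. With $t=u/v$, concavity gives $\mu_u+\mu_v=S(t)+(1-t)S'(t)\ge S(1)=7/8$.
- The gradient of $\mu$ is locally Lipschitz. Its second derivatives are $O(1/v)$ and vanish unless $1/2\le u/v\le3/2$.

Finally, set

$$F=b+\tfrac14-s+V,\qquad V=\begin{cases}\mu(W,P_{\rm root})&\text{on the root cell},\\ \mu(\mu(W,P_\beta),P_\alpha)&\text{on the cell of a child }\beta\text{ of }\alpha.\end{cases} \tag{III.3}$$

At a point in the cell of $\beta$, call the path *visible* if $W\le\frac32P_\beta$. Where it is not visible, $\mu(W,P_\beta)=P_\beta$.

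LEMMA III.1. *Suppose the path is visible at a point $z$ in the cell of a room $\beta$ of level $k$. Then $W\le h_k^2$, and $s\notin[a_{\beta'},b_{\beta'}]$ for every child $\beta'$ of $\beta$. If $\beta$ is the root, then $d_\beta^2\le W\le20x_K$.*

*Proof.* If $\beta$ is not the root, (III.2) gives $P_\beta\le17x_{k+1}$, so $W\le26x_{k+1}\le h_k^2$.

If $\beta$ is the root or $s\in[a_\beta,b_\beta]$, then $d_\beta^2\le W$. Indeed, $D_\beta$ contains $(\bar s,\pi(s))$, where $\bar s$ is the point of $[0,b]$ nearest to $s$. Visibility and (III.2) then give $W\le\frac32(5x_k+4\sqrt W+W/4)$, so $W\le20x_k\le h_k^2$.

If $s\in[a_{\beta'},b_{\beta'}]$, then $(s,\pi(s))\in D_{\beta'}$ while $z\notin C_{\beta'}$. Hence $W>h_{k-1}^2=64x_k$, which contradicts the preceding bound. ∎

LEMMA III.2. *We have $\min F=0$ and $F(0)=b+1/4$. For an absolute constant $C_1$, the gradient of $F$ is $C_1$-Lipschitz and*

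$$\|\nabla F\|^2\ge\frac{2F}{C_1x_K}\quad\text{everywhere}.$$

*Proof.* **Agreement between cells.** Let $\beta$ have level $k$ and parent $\alpha$. On $\partial C_\beta$, (III.2) gives $P_\beta\ge16x_{k+1}>3P_\alpha$, so $P_\beta>3P_\alpha$ near this boundary. There, either $\mu(W,P_\beta)=W$, or both $W$ and $\mu(W,P_\beta)$ are at least $P_\beta/2>\frac32P_\alpha$. In both cases,

$$\mu(\mu(W,P_\beta),P_\alpha)=\mu(W,P_\alpha).$$

The formula for the cell of $\alpha$ also reduces to $\mu(W,P_\alpha)$ there. This is immediate for the root, and otherwise the parent $\alpha'$ of $\alpha$ has $P_{\alpha'}\ge x_{k+2}\ge2P_\alpha$. Thus the formula for the cell of any point is valid in a neighborhood of that point.

**Smoothness.** Each $P_\alpha$ satisfies

$$\|\nabla u\|=O(\sqrt u),\qquad\|\nabla^2u\|=O(1)\quad\text{almost everywhere}, \tag{III.4}$$

by (III.2) and convexity of $D_\alpha$. The function $W$ satisfies (III.4) wherever the path is visible. Indeed, by Lemma III.1, at such a point in a cell of level $k$ the path is resting or on a move owned by that room. Hence $\|y-\pi\|\|\pi''\|\le h_k/R_k\le1$, and also $\|\pi'\|\le1$.

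Applying $\mu$ preserves (III.4) up to an absolute factor. Outside its transition region, $\mu$ equals one of its arguments. Inside it, both arguments are comparable to $\mu$, and the second derivatives of $\mu$ are $O(1/\mu)$. Since (III.3) applies $\mu$ at most twice, $\nabla F$ is locally Lipschitz with derivative $O(1)$. It is therefore globally $O(1)$-Lipschitz.

**Values.** If $s\le b$, then $F\ge1/4$. If $s>b$, the point is in the root cell, where $V\ge\min(W,P_{\rm root}/2)\ge\min((s-b)^2,2s)$. This gives $F\ge0$, with equality at $(b+1/2,\pi(b))$. Since $W(0)=0$, we have $F(0)=b+1/4$.

**The PL inequality.** Write $d=d_{\rm root}$ and $P=P_{\rm root}$.

*Case 1: $s\le0$.* Here $W=\|z\|^2$ and $F=O(x_K+\|z\|^2)$. It suffices to show that $\|\nabla F\|\ge\max(1,\|z\|)/10$. If $W\le P/2$, this follows from $\nabla F=(2s-1,2y)$.

Otherwise $\|z\|^2\ge x_K/4$. The set $D_{\rm root}$ contains $0$ and lies in the cone $\{\|y\|\le s\}$. Hence $z^T\nabla(d^2/2)\ge d^2\ge\|z\|^2/2$, and

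$$z^T\nabla P\ge-4\|z\|+\|z\|^2/4\ge\|z\|^2/8.$$

Since $z^T\nabla W=2\|z\|^2$, we get $z^T\nabla F\ge\frac7{64}\|z\|^2$, as required.

*Case 2: $s>0$ and $d^2>20x_K$.* The point is in the root cell, and the path is not visible by Lemma III.1. Thus $F=b+\frac14+x_K+3s+d^2/4\le d^2$, while $\|\nabla F\|\ge d/2-3\ge d/4$.

*Case 3: $s>0$ and $d^2\le20x_K$.* Here $F=O(x_K)$, so a constant lower bound on $\|\nabla F\|$ suffices.

Suppose first that $W\le4$, so that $V=W$ nearby. If $s\ge b$, then $F=(s-b-\frac12)^2+\|y-\pi(b)\|^2$ and $\|\nabla F\|^2=4F$, which gives the PL inequality directly. If $s<b$, then $\partial_sF=-1-\pi'(s)^T\nabla_yF$, so $\|\nabla F\|\ge1/2$.

Now suppose $W>4$, and let $z$ lie in the cell of $\beta$, of level $k$. Let $e$ be the unit vector along $y-\pi(s)$, with $e=0$ if $y=\pi(s)$. Let $\mathcal D$ denote the derivative at $z$ in the direction $(1,12e)$. Then

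$$\mathcal DW\ge22\|y-\pi(s)\|+2(s-b)_+\ge4.$$

If $\beta$ has a parent $\alpha$, then $\mathcal DP_\alpha=4$. We claim that $\mathcal DP_\beta\ge4$ whenever $W\ge P_\beta/2$, which is the only case in which $P_\beta$ contributes to $\nabla V$.

Let $(\delta_s,\delta_y)$ be $z$ minus its projection onto $D_\beta$. Then $\mathcal DP_\beta=4+\frac12(\delta_s+12e^T\delta_y)$, so the claim follows from

$$e^T\delta_y\ge\|\delta_y\|/3,\qquad\delta_s\ge-4\|\delta_y\|. \tag{III.5}$$

For the first inequality, rotational symmetry shows that $\delta_y$ is a nonnegative multiple of $y-c_\beta$. If $s\le a_\beta+4R_k$, then $\pi(s)=c_\beta$, and the inequality is immediate. Otherwise, $\delta_y\ne0$ implies $\|y-c_\beta\|>4R_k\ge2\|\pi(s)-c_\beta\|$. The cosine of the angle between $y-c_\beta$ and $y-\pi(s)$ is then at least $1/3$.

For the second inequality, suppose first that the projection is not the apex $(a_\beta,c_\beta)$. The normal cone there is generated by a subset of $(1,0)$, $(0,\omega)$, and $(-1,\omega)$, where $\omega$ is the radial unit vector. Thus $\delta_s\ge-\|\delta_y\|$. If the projection is the apex, then $0<s\le a_\beta$, and (III.2) gives $\|\delta_y\|^2=W\ge P_\beta/2\ge\delta_s^2/16$. This proves (III.5).

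The chain rule now gives $\mathcal DV\ge4(7/8)^2>3$. Hence $\mathcal DF>2$ and $\|\nabla F\|\ge2/13$. ∎

### III.3 Information revealed by a flat

For a move $i$ owned by a room $\alpha$ of level $k$, define the tube

$$T_i=\{(s,y)\in C_\alpha:\operatorname{dist}(y,[y_{i-1},y_i])\le h_k\}.$$

Define the decreasing sequence of closed sets

$$Z_j=\bigcup_{i>j}T_i\ \cup\bigcup_{i(\beta)>j}C_\beta.$$

For $0\le j<Q_K$, define $F_j$ by (III.3) with two changes. Only rooms with $i(\beta)\le j$ are used to form the cells, and $\mu(W,P_\beta)$ is replaced by $P_\beta$ when $s>s_{j+1}$. The function $F_j$ depends only on $\zeta_1,\dots,\zeta_j$. It need not be smooth.

LEMMA III.3. *$F=F_j$ outside $Z_j$.*

*Proof.* A point $z\notin Z_j$ lies in the cell of the same room $\beta$ in both definitions, and $i(\beta)\le j$. It remains to show that the path is not visible at $z$ if $s>s_{j+1}$.

Suppose it is, and let $i\ge j+1$ be the last move that starts before time $s$. This move belongs to $\beta$ or to a descendant of $\beta$. If $\beta$ owns it, then $\pi(s)\in[y_{i-1},y_i]$, and Lemma III.1 gives $z\in T_i$. Otherwise the move lies in a child $\beta'$, and Lemma III.1 forces $s>b_{\beta'}$. Then $\pi(s)=y_i$ is the exit of $\beta'$, move $i+1$ is owned by $\beta$, and $z\in T_{i+1}$. Both cases contradict $z\notin Z_j$. ∎

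Call $\alpha$ *open at $j$* if $i(\alpha)\le j<o(\alpha)$. At most one room of each level is open at $j$. For an open room, let $Y_{\alpha,j}\subseteq C_\alpha$ be the union of

- the tubes $T_i$ of its owned moves with $i\ge j+2$, and
- the sets $C_\beta$ of its children with $i(\beta)>j$.

This union is empty at level $0$. We have

$$Z_{j+1}\subseteq\bigcup_{\alpha\text{ open at }j}Y_{\alpha,j}. \tag{III.6}$$

Indeed, a piece of $Z_{j+1}$ is either a tube owned by an open room or is contained in some $C_\beta$ with $i(\beta)>j$. In the latter case, the highest such room $\beta$ has an open parent.

LEMMA III.4. *Condition on $\zeta_1,\dots,\zeta_j$, and let $\alpha$ be open at $j$ and of level $k\ge1$. A fixed flat of dimension at most $M$ meets $Y_{\alpha,j}$ with probability at most $x_k^{-2}$.*

*Proof.* The projection of the flat to the $y$-space is contained in a flat $\Gamma$ of dimension $M$. Let $\omega_q$ be the volume of the unit ball in $\mathbf R^q$. A product of two unit balls lies in a ball of radius $\sqrt2$. Hence, for any such $\Gamma$ and $t\le1/2$,

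$$\Pr[\operatorname{dist}(\zeta,\Gamma)\le t]\le\frac{\omega_M\,\omega_{M+60}}{\omega_{2M+60}}t^{M+60}\le2^{M+30}t^{M+60}\le(2t)^{60}. \tag{III.7}$$

For a child with $i(\beta)>j$, the projection of $C_\beta$ lies within $5R_{k-1}$ of $c_\alpha+R_k\zeta_{i(\beta)}$. Since $R_{k-1}/R_k\le x_k^{-0.07}$, the flat meets $C_\beta$ with probability at most

$$(10R_{k-1}/R_k)^{60}\le x_k^{-3}.$$

An owned move $i\ge j+2$ is not the first move of $\alpha$, so it starts at the exit of a child $\beta$. Its endpoints are $c_\beta+R_{k-1}\zeta_{i-1}$ and $c_\alpha+R_k\zeta_i$, and neither $\zeta_{i-1}$ nor $\zeta_i$ has been conditioned on. Fix a convex combination of the endpoints. After conditioning on all random vectors except a suitable one of these two, this point is uniform in a ball of radius at least $R_{k-1}/2$.

The segment has length at most $4R_k$, so at most $x_k$ fixed convex combinations form an $h_k$-net of it. If the flat meets $T_i$, one of them lies within $2h_k$ of $\Gamma$. By (III.7) and $h_k/R_{k-1}\le8x_k^{-0.17}$, this has probability at most

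$$x_k(8h_k/R_{k-1})^{60}\le x_k^{-3}.$$

A union bound over the at most $2n_k+1\le x_k$ pieces completes the proof. ∎

### III.4 Counting rounds

LEMMA III.5. *Suppose a deterministic $M$-direction method queries $N\le x_K/(24x_0)$ flats for $F$. With probability at least $3/4$, we have $F\ge F(0)/2$ on all of them.*

*Proof.* Let $J$ be the number of the move to the exit of child number $\lfloor n_K/2\rfloor$ of the root. By (III.1),

$$J=\lfloor n_K/2\rfloor(Q_{K-1}+1)\ge\frac{x_K}{6x_0}\ge4N.$$

Moreover, $s_{J+1}=4R_K+\lfloor n_K/2\rfloor(6R_K+L_{K-1})\le b/2$.

If $s\le s_{J+1}$, then $F\ge b/2+1/4\ge F(0)/2$. If $s>s_{J+1}$ and $z\notin Z_J$, then $z$ is in the root cell, and Lemma III.3 gives $F=F(0)-s+P_{\rm root}\ge F(0)$. It therefore suffices to show that no queried flat meets $Z_J$, with probability at least $3/4$.

Let $t_j$ be the first round of the run on $F$ whose flat meets $Z_j$, with $t_j=\infty$ if there is none. Put $t_{-1}=1$. The sequence $t_j$ is nondecreasing.

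We also run the method on each $F_j$, letting it query the origin after any answer for which it is undefined. The flats of this run depend only on $\zeta_1,\dots,\zeta_j$. By Lemma III.3 and closedness of $Z_j$, they agree with the flats of the run on $F$ up to and including round $t_j$.

Call $j\in\{0,\dots,J-1\}$ *unlucky* if the following holds for some room $\alpha$ open at $j$, of level $k$: among the flats of the run on $F_j$ that meet $C_\alpha$, one of the first $Q_k$ meets $Y_{\alpha,j}$. These flats are determined by $\zeta_1,\dots,\zeta_j$. Lemma III.4 and (III.1) give

$$\Pr[j\text{ is unlucky}]\le\sum_{k\ge1}Q_kx_k^{-2}\le\sum_{k\ge1}x_k^{-1}\le\tfrac18.$$

By Markov's inequality, with probability at least $3/4$ fewer than $J/2$ indices are unlucky. Assume this event, and suppose for contradiction that $t_J\le N$.

At most $N$ indices $j\in\{0,\dots,J-1\}$ satisfy $t_{j+1}>t_j$. Consider an index $j$ that is not unlucky and has $t_{j+1}=t_j$. By (III.6), the flat of round $t_j$ meets $Y_{\alpha,j}$ for some open room $\alpha$, say of level $k$. This flat also occurs in the run on $F_j$. Since $j$ is not unlucky, at least $Q_k$ earlier flats meet $C_\alpha$. None of them precedes round $t_{i(\alpha)-1}$, because $C_\alpha\subseteq Z_{i(\alpha)-1}$ when $\alpha$ is not the root. Therefore

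$$t_j-t_{i(\alpha)-1}\ge Q_k.$$

Let $I_\alpha$ be the set of indices in $\{0,\dots,J-1\}$ at which $\alpha$ is open. It is an interval that starts at $i(\alpha)$ and contains $j$, so

$$|I_\alpha|\le Q_k\le\sum_{i\in I_\alpha}(t_i-t_{i-1}). \tag{III.8}$$

The intervals $I_\alpha$ are nested or disjoint. Summing over the maximal intervals that satisfy (III.8) shows that their union has at most $t_{J-1}-t_{-1}\le N$ elements. Hence at most $N$ indices that are not unlucky have $t_{j+1}=t_j$.

Altogether, $J<2N+J/2$, which contradicts $J\ge4N$. ∎

### III.5 Scaling

Every $x\ge\bar x^{1.1}$ equals $x_K$ for some $K\ge1$ and $x_0\in[\bar x,\bar x^{1.1}]$. Take $x=\Lambda/(C_1^2\sigma)$. If $c$ is small enough, the condition $1\le N\le c\Lambda/\sigma$ ensures both $x\ge\bar x^{1.1}$ and $N+1\le x_K/(24x_0)$.

Let the columns of $E$ be orthonormal eigenvectors of $B$ for its $2M+61$ largest eigenvalues. Define

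$$f(w)=\frac{\Lambda\theta^2}{C_1}F(E^Tw/\theta),$$

where the deterministic number $\theta>0$ is chosen so that $f(0)=\Delta$. By Lemma III.2, $f^*=0$, the gradient of $f$ is $\Lambda$-Lipschitz, and

$$|f(w+p)-f(w)-\nabla f(w)^Tp|\le\frac\Lambda2\|E^Tp\|^2\le\frac12p^TBp,\qquad\|\nabla f\|^2\ge\frac{2\Lambda}{C_1^2x_K}f=2\sigma f.$$

The map $w\mapsto E^Tw/\theta$ sends flats to flats of no larger dimension, so a method for $f$ can be simulated by a method for $F$. Treat the output $\hat w$ as one more flat. For each fixed seed of the method, Lemma III.5 gives $f(\hat w)\ge\Delta/2$ with probability at least $3/4$ over $F$. By averaging, some fixed realization of $F$ has this property with probability at least $3/4$ over the seed. On that event, the PL inequality gives $\|\nabla f(\hat w)\|^2\ge\sigma\Delta$. ∎

## IV Proof of Proposition 4.1

Algorithm 2 stays in the flat of Step 5 and never increases $f$, which gives (2.4). On return, $\|g\|\ge\gamma$, so the conditions in (b) and (a) imply (2.5) and (2.6).

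For (a), let $\varphi(t)=f(w+t(v-w))$. Accept $t=0$ if $\varphi'(0)\ge-\delta$, and accept $t=1$ if $\varphi(1)\le\varphi(0)$. Otherwise, start from $[t_1,t_2]=[0,1]$ and maintain

$$\varphi(t_1)\le\varphi(0)<\varphi(t_2),\qquad\varphi'(t_1)<-\delta.$$

The midpoint $t$ replaces $t_2$ if $\varphi(t)>\varphi(0)$. Otherwise it replaces $t_1$ if $\varphi'(t)<-\delta$. In the remaining case it is accepted, because $\nabla f(w')^T(v-w')=(1-t)\varphi'(t)\ge-\delta$. By (2.1), every maintained interval satisfies

$$0<\varphi(t_2)-\varphi(t_1)\le-\delta(t_2-t_1)+\tfrac\rho2\|v-w\|^2(t_2-t_1)^2.$$

Its length thus exceeds $2\delta/(\rho\|v-w\|^2)$, which bounds the number of bisections.

Each update in (b) decreases $f$ by at least $\|\Pi_U\nabla f(w)\|^2/(2\rho)\ge\eta^2\gamma^2/(2\rho)$. In case (i), $\gamma$ equals $\epsilon$ until the first rejection, and a rejected gradient has norm below $\epsilon$. This proves (i).

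In case (ii), $\gamma$ is always at least half the gradient norm at some point already visited. Monotonicity and (3.7) give $\gamma^2\ge\sigma(f(w)-f^*)/2$. Each update in (b) therefore multiplies the gap by at most $1-\eta^2\sigma/(4\rho)$, which gives the stated number of updates.

Finally, $\gamma$ starts at $\|g_0\|\le\sqrt{2\rho\Delta}$ and is at least halved at each rejection. A rejection at a point with gap above $\epsilon$ requires $\gamma>\sqrt{2\sigma\epsilon}$. The bound on the number of rejections follows. ∎
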